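# Smoothing Nearly Saturated Partial Regressions in Gaussian Linear Models: One Residual Degree of Freedom Suffices

Claude

*Autonomous unpublished manuscript*

**Summary:** The SPARES estimator selects variables on one part of a sample, fits least squares on the other, and averages over many splits. We ask how large the selected models may be. Suppose the data are Gaussian with bounded response variance and well-conditioned predictors, the splits are drawn without replacement, and $\log p=o(n)$. The answer is then the same for every selector. If each fit keeps at least one residual degree of freedom, the average over $B\gg n\log n$ splits estimates the average of the fitted population coefficients at the root-$n$ rate, although a single fit may be inconsistent and have infinite variance. If no fit keeps any, the average over polynomially many splits is inconsistent. Under sure screening, when false selections are individually rare and seldom recur across splits, one degree of freedom makes the average asymptotically equivalent to full-sample least squares on the true model. We give a consistent standard error for this case. We verify the conditions for the LASSO with arbitrarily small penalties when $p$ exceeds a power of $n$ greater than one, the precision matrix is diagonally dominant, and the signals are sparse and strong.

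**Key words:** Bagging; Cauchy distribution; High-dimensional inference; Kac–Rice formula; Multisample-splitting; Over-selection.

## 1. Introduction

We observe $n$ independent pairs $(\mathbf x_i,y_i)$ from the linear model
$$\boldsymbol Y=\boldsymbol X\beta^0+\boldsymbol\varepsilon, \tag{1}$$
where the number of predictors $p$ may far exceed $n$, and we wish to draw inferences on one coefficient $\beta^0_j$. Sample splitting reduces this to a low-dimensional problem: one part of the data chooses a model and the other part fits it (Wasserman and Roeder, 2009; Meinshausen et al., 2009). The Selection-assisted Partial Regression and Smoothing (SPARES) method of Fei et al. (2019) attaches variable $j$ to the chosen model and averages the fitted coefficient over many splits.

Fei et al. (2019) argue that their method is insensitive to the tuning of the selector. Their theorem for the smoothed estimator, however, assumes that the selector recovers the true model exactly. Since a missed variable causes bias, it is tempting to select as many variables as the regression can hold. How much over-selection can the smoothing step absorb?

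Two lines of work bear on this question. The first allows data-driven selection, but keeps each split well behaved. Fei and Li (2021) assume selected models of size $O(n^c)$ with $c<1/2$. Wang et al. (2020) use sparse models and a high-level stability condition. Fava (2025, 2026) proves general central limit theorems for split-sample estimators under convergence or locality conditions on the learner. In this literature a single split already has the root-$n$ rate.

The second line allows models of size proportional to $n$, but the features are fixed or drawn independently of the data. LeJeune et al. (2020) found that the limiting risk of a least squares ensemble depends on the number of features that two members share, and not on the subsample size. They also state a finite-sample identity for two or more residual degrees of freedom. We do not use that identity: read exactly, it would give an average of subsample fits the Gauss–Markov variance, which only full-sample least squares has. Du et al. (2023) treat general covariances. These limiting results are indexed by the ratio of model size to subsample size, so they cannot distinguish one residual degree of freedom from none.

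This paper treats arbitrary data-driven selectors, with models of every size that least squares permits, for Gaussian data with $\log p=o(n)$. One residual degree of freedom and $B\gg n\log n$ splits give the root-$n$ rate (Theorem 1). With none, and polynomially many splits, the estimator is inconsistent (Theorem 2). Under sure screening and bounded eigenvalues, false variables cost nothing asymptotically if they are individually rare and seldom recur, even when they fill the regression (Theorem 3).

The usual approach, which linearizes each fit and then averages, is unavailable because the individual fits do not converge. We instead write each fit as an average of exact interpolants. Two interpolants are null vectors of two correlated Gaussian matrices, and we compute their joint law to order $1/n$.

Section 2 defines the estimator and Section 3 states the main results. Section 4 gives standard errors and confidence intervals, Section 5 treats the LASSO, and Section 6 concludes. The proofs are in the Appendix.

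## 2. The Estimator

Let $\boldsymbol\Sigma$ be the covariance matrix of $\mathbf x_i$, with principal submatrices $\boldsymbol\Sigma_S$, and let $S_0=\{l:\beta^0_l\ne0\}$. A *selector* $\mathcal S$ is any measurable rule that maps a sample to a subset of $\{1,\dots,p\}$. It may be randomized, independently across calls. We assume that it ignores the order of the observations, which can be arranged by shuffling them.

**One split.** Let $I_1,\dots,I_B$ be independent, uniformly chosen subsets of $\{1,\dots,n\}$ of size $m$. Apply $\mathcal S$ to the observations outside $I_b$, add $j$, and call the result $S^b$. Regress $\boldsymbol Y$ on $\boldsymbol X_{S^b}$ using the observations in $I_b$. Let $\widetilde\beta^b_j$ be the coefficient of variable $j$, and let
$$\nu_b=m-|S^b|\ge0$$
be the residual degrees of freedom. Let $\omega_b^2$ be the residual sum of squares multiplied by the $(j,j)$ entry of the inverse Gram matrix. Thus $\omega_b^2/\nu_b$ is the usual squared standard error.

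**Smoothing.** The smoothed estimator is
$$\widehat\beta_j=\frac1B\sum_{b=1}^B\widetilde\beta^b_j. \tag{2}$$
Fei et al. (2019) draw the estimation sample with replacement. We draw it without replacement, as in their one-time estimator and in Fei and Li (2021), so that every fit has the same number of distinct rows.

For $S\ni j$, let $\beta_{j\cdot S}$ and $\sigma^2_S$ be the coefficient of variable $j$ and the residual variance in the population regression on $S$. Put
$$\tau_S^2=\sigma_S^2(\boldsymbol\Sigma_S^{-1})_{jj},\qquad \tau_b=\tau_{S^b},\qquad \bar\beta_j=\frac1B\sum_{b=1}^B\beta_{j\cdot S^b}.$$
When every $S^b$ contains $S_0$, the target $\bar\beta_j$ equals $\beta_j^0$.

## 3. Theoretical Results

### 3.1 *Arbitrary Selectors*

The model and the selector may change with $n$. The first two results share one assumption.

(A1). Sampling: The $\mathbf x_i$ are $N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite. The $\varepsilon_i$ are $N(0,\sigma^2)$, with $\sigma>0$ fixed, and are independent of the predictors. Also $m/n\to f\in(0,1)$ and $\log p=o(n)$.

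Given $S^b$, the error $\widetilde\beta_j^b-\beta_{j\cdot S^b}$ is distributed as $\tau_b\,t_{\nu_b+1}/\sqrt{\nu_b+1}$. For $\nu_b=1$ it does not shrink with $n$, and its variance is infinite.

**THEOREM 1:** *Assume (A1), $\nu_b\ge1$ almost surely, and $B/(n\log n)\to\infty$. Let $\bar\tau=\bar\tau_n$ be a deterministic upper bound on $\tau_b$. For every selector and every $x>0$,*
$$\limsup_{n\to\infty}P\left(\sqrt n\,|\widehat\beta_j-\bar\beta_j|>x\bar\tau\right)\le\frac{\kappa_f}{x^2},\qquad \kappa_f=\frac1{f^2}\left(1-f+\frac1{1-f}\right). \tag{3}$$
*If also $B\,P(S_0\not\subset S^1)\to0$, then (3) holds with $\beta_j^0$ in place of $\bar\beta_j$ and with $\bar\tau^2=\sigma^2(\boldsymbol\Sigma^{-1})_{jj}$.*

REMARK 1: One may always take $\bar\tau^2=\mathrm{Var}(y_1)(\boldsymbol\Sigma^{-1})_{jj}$. No sparsity, stability or eigenvalue condition is used. Under sure screening, $\bar\tau^2$ is the asymptotic variance of the de-biased LASSO (Van de Geer et al., 2014). For equal halves $\kappa_f=10$, which we do not claim is sharp.

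**THEOREM 2:** *Assume (A1), and suppose that almost surely $\nu_b=0$ and $\tau_-\le\tau_b\le\tau_+$ for positive constants $\tau_\pm$. Let $B$ be bounded by a power of $n$. There are $c,x_0>0$, depending only on $\tau_\pm$, such that for every selector and every $x\ge x_0$,*
$$\liminf_{n\to\infty}P\left(|\widehat\beta_j-\bar\beta_j|\ge x\right)\ge c/x .$$

REMARK 2: For a fixed saturated model, $(\widehat\beta_j-\bar\beta_j)/\tau_1$ is exactly standard Cauchy for every $B$. This is a case of the theorem of Pillai and Meng (2016) on averages of dependent Gaussian ratios. Their theorem does not apply when the models depend on the data.

### 3.2 *Oracle Efficiency*

Let $K$ be a deterministic set containing $S_0\cup\{j\}$; the main case is $K=S_0\cup\{j\}$. Write $\widehat\beta_j^{K}$ for the least squares estimator based on the variables in $K$ and all $n$ observations.

(A2). Eigenvalues: The eigenvalues of $\boldsymbol\Sigma$ lie in a fixed interval $[c_{\min},c_{\max}]\subset(0,\infty)$.

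(A3). Sure Screening: $B\,P(K\not\subset S^1)\to0$.

(A4). Non-recurring False Selections: $\mathbf E|(S^1\cap S^2)\setminus K|=o(n)$ and $\max_{l\notin K}P(l\in S^1)\to0$.

Assumption (A4) does not limit the number of false variables in any one model.

**THEOREM 3:** *Assume (A1)–(A4), $\nu_b\ge1$ almost surely, and $B/(n\log n)\to\infty$. Then*
$$\widehat\beta_j=\widehat\beta_j^{K}+o_p(n^{-1/2}),\qquad \sqrt{n-|K|}\,(\widehat\beta_j-\beta_j^0)/\tau_K\to N(0,1). \tag{4}$$

REMARK 3: For $K=S_0\cup\{j\}$ and $|K|=o(n)$, this is the limit that Fei et al. (2019) obtain under selection consistency. Their sure screening assumption gives (A3) for $B\le n^{1+c}$ with some $c>0$. Assumption (A4) cannot simply be dropped. If $\boldsymbol\Sigma=\mathbf I$ and the selector always returns a set $K'\supset K$, then (4) applied to $K'$ gives the variance $\sigma^2/(n-|K'|)$.

REMARK 4: If $\nu_b\ge\nu\ge2$ for a deterministic $\nu$, then $B\nu/n\to\infty$ can replace the condition on $B$ in Theorems 1, 3 and 4; see Appendix A. In the setting of Theorem 3, over-selection therefore costs only computation.

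## 4. Inference

### 4.1 *Estimator of Standard Errors*

The scale in (4) can be estimated from the fits already computed. Let $\widehat\pi_l$ be the fraction of the sets $S^b$ that contain $l$, and define
$$\log\widehat\tau=\frac1{2B}\sum_{b=1}^B\log\left\{(\widetilde\beta_j^b-\widehat\beta_j)^2+\omega_b^2\right\},\qquad \widehat{\mathrm{se}}_j=\frac{\widehat\tau}{\left(n-\sum_{l}\widehat\pi_l^{\,2}\right)^{1/2}}. \tag{5}$$
The geometric mean tolerates the infinite variance of the summands and needs no correction for $\nu_b$. The sum of squared selection frequencies plays the role of the model size.

### 4.2 *Confidence Intervals and P-values*

**THEOREM 4:** *Under the conditions of Theorem 3, $(\widehat\beta_j-\beta_j^0)/\widehat{\mathrm{se}}_j\to N(0,1)$.*

Hence $\widehat\beta_j\pm\Phi^{-1}(1-\alpha/2)\,\widehat{\mathrm{se}}_j$ has asymptotic coverage $1-\alpha$ and the same asymptotic length as the oracle interval. The corresponding p-value for $\beta_j^0=0$ is $2\Phi(-|\widehat\beta_j|/\widehat{\mathrm{se}}_j)$.

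## 5. Application to the LASSO with a Small Penalty

Let $\mathcal S$ return the support of the minimizer of $\frac12|\boldsymbol Y-\boldsymbol X\beta|^2+\lambda_n|\beta|_1$ on the selection sample, where $\lambda_n>0$ is deterministic. Write $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$.

(A5). Design: There are constants $c_1>0$ and $\theta<1$ such that $p\ge n^{1+c_1}$ and $\sum_{l'\ne l}|\boldsymbol\Omega_{ll'}|\le\theta\,\boldsymbol\Omega_{ll}$ for all $l$.

The second condition holds for independent predictors and for every fixed AR(1) correlation structure.

**THEOREM 5:** *Assume (A1), (A2), (A5) and $m\ge n/2+1$, and let $K=S_0\cup\{j\}$.*

*(a) For every sequence $\lambda_n>0$, we have $\nu_b\ge1$ almost surely, and (A4) holds.*

*(b) Suppose also that $|S_0|\log p=o(n)$ and $\lambda_n\le a_0\sqrt{n\log p}$. There is a constant $b_0$, depending only on $a_0,c_1,f,\sigma,c_{\min},c_{\max}$, such that (A3) holds whenever $\min_{l\in S_0}|\beta_l^0|>b_0$ and $B$ is bounded by a power of $n$.*

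There is no lower bound on $\lambda_n$. Under these conditions Theorems 3 and 4 apply from the usual order of penalty down to penalties so small that the LASSO selects one variable per observation.

## 6. Conclusion

For Gaussian data, smoothing improves the rate of partial regression as well as its variance constant, and the boundary lies exactly at saturation. Under (A2)–(A4), the selector may fill all but one degree of freedom with false variables at no asymptotic cost.

The proofs rely on rotation invariance. We have not treated non-Gaussian data, repeated rows in the estimation sample, or cross-validated penalties in Theorem 5. When false selections recur, we prove the rate but no limit law. The results are asymptotic, and we report no numerical study.

## Appendix

A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, and an event is negligible if its probability is. Constants $c,C>0$ may change from line to line. We write $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$. Two standard facts are used repeatedly.

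- *Concentration* (Meckes, 2019). An $L$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^d$, or on $SO(d)$ with the Frobenius metric, differs from its mean by more than $x$ with probability at most $2\exp(-cdx^2/L^2)$.
- *Hypercontractivity* (O'Donnell, 2014, Chapter 11). If $G,G'$ are standard Gaussian vectors with cross-covariance $\rho\mathbf I$, and $F,F'$ take values in $[0,1]$, then $\mathbf EF(G)F'(G')\le(\mathbf EF\,\mathbf EF')^{1/(1+|\rho|)}$.

### A. Reduction to Saturated Fits

Write $x_{il}=\langle g_i,\mathsf x_l\rangle$ and $y_i=\langle g_i,\mathsf y\rangle$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^{p+1}$ and $\mathsf x_l,\mathsf y$ are fixed vectors. Let $\mathcal V_S=\mathrm{span}(\mathsf x_l:l\in S)$. Let $e_S$ be the unit vector along $\mathsf y-P_{\mathcal V_S}\mathsf y$. Define $w_S\in\mathcal V_S$ by $\langle w_S,\mathsf x_l\rangle=1\{l=j\}$ for $l\in S$, and put $a_S=-w_S/|w_S|$. Then $\tau_S=\sigma_S|w_S|$. We abbreviate $a_b=a_{S^b}$ and $e_b=e_{S^b}$.

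For each split, enlarge the space by $m$ new orthogonal *padding* directions, and give every $g_i$ independent standard normal coordinates in them. Let $E_b$ be spanned by $\mathcal V_{S^b}$, $\mathsf y$, and the first $\nu_b$ padding directions of split $b$. Its dimension is $m+1$. Let $v_b\in E_b$ be a unit vector orthogonal to all $g_i$ with $i\in I_b$, and set
$$W_b=\frac{\langle v_b,a_b\rangle}{\langle v_b,e_b\rangle},\qquad z_b=\frac{\widetilde\beta_j^b-\beta_{j\cdot S^b}+\mathrm i\,\omega_b}{\tau_b}.$$
Encoding a Cauchy law by a complex number follows McCullagh (1992). Let $\mathcal D$ denote the data, the splits and the selected sets.

**LEMMA 1:** *Given $S^b$, $W_b$ is standard Cauchy. If $\nu_b=0$, then $W_b=z_b$. If $\nu_b\ge1$, then given $\mathcal D$ the $W_b$ are independent and Cauchy, with location $\mathrm{Re}\,z_b$ and scale $\mathrm{Im}\,z_b$. In that case, given $S^b$, we have $|z_b|^2\sim F_{\nu_b+1,\nu_b+1}$, and $\mathrm{Im}\,z_b$ is a ratio $\chi_{\nu_b}/\chi_{\nu_b+1}$ of independent variables.*

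*Proof.* The rows in $I_b$ are independent of $S^b$, so the line through $v_b$ is uniform in $E_b$. This gives the first claim.

Interpolate $\boldsymbol Y$ on $I_b$ by the selected and padding columns, and let $\beta^*$ be the coefficient of $X_j$. Then $v_b$ is proportional to $\mathsf y$ minus the fitted combination of directions. Taking inner products with $w_{S^b}$ and $e_b$ gives $\tau_bW_b=\beta^*-\beta_{j\cdot S^b}$.

Let $P$ project $\mathbb R^{I_b}$ onto the orthogonal complement of the columns in $S^b\setminus\{j\}$. It has rank $\nu_b+1$. We have $\beta^*=u^{\mathrm T}\boldsymbol Y/u^{\mathrm T}X_j$, where $u\in\mathrm{range}(P)$ is orthogonal to the padding columns. Given $\mathcal D$, the line through $u$ is uniform, so we may take $u\sim N(0,P)$. Since $P\boldsymbol Y$ is $\widetilde\beta^b_jPX_j$ plus an orthogonal residual, $\beta^*$ is $\widetilde\beta_j^b$ plus $\omega_b$ times a standard Cauchy variable.

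Finally, $\tau_b|z_b|=|P(\boldsymbol Y-\beta_{j\cdot S^b}X_j)|/|PX_j|$. Given $S^b$ and $P$, these two vectors are independent isotropic Gaussians in $\mathrm{range}(P)$, with ratio of scales $\tau_b$. The last two claims follow. ∎

On the closed upper half-plane define
$$h(z)=\mathrm{Re}\,\frac{z}{1-\mathrm iz/n}=\frac{\mathrm{Re}\,z}{|1-\mathrm iz/n|^2}.$$
This function is bounded and harmonic, and $h(x)=x/(1+x^2/n^2)$ on the real line. It satisfies
$$|h(z)|\le\min(|\mathrm{Re}\,z|,n),\qquad |h(z)-\mathrm{Re}\,z|\le\min(|z|^2/n,|z|).$$
Suppose $\nu_b\ge1$. The Poisson integral formula and Lemma 1 give
$$T_b:=\tau_bh(z_b)=\mathbf E\{\tau_bh(W_b)\mid\mathcal D\}. \tag{6}$$
Also $P(|z_b|>x)\le3/x^2$. This follows from the explicit $F_{2,2}$ tail when $\nu_b=1$, and from Markov's inequality otherwise. Integrating the tail gives
$$\mathbf ET_b^2\le C\bar\tau^2\log n,\qquad \big\|\widetilde\beta_j^b-\beta_{j\cdot S^b}-T_b\big\|_{8/7}\le C\bar\tau n^{-3/4}. \tag{7}$$
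Put $\bar T=B^{-1}\sum_bT_b$. The $T_b$ are i.i.d. given the data, so $\mathbf ET_1T_2\ge0$. If $B/(n\log n)\to\infty$, then
$$\widehat\beta_j-\bar\beta_j=\bar T+o_p(\bar\tau n^{-1/2}),\qquad \mathbf E\bar T^2\le\mathbf ET_1T_2+o(\bar\tau^2/n). \tag{8}$$
If $\nu_b\ge\nu\ge2$, then $\mathbf ET_b^2\le\bar\tau^2/(\nu-1)$, and (8) holds as soon as $B\nu/n\to\infty$. Apart from (8), the proofs of Theorems 1, 3 and 4 need no lower bound on $B$ beyond $B\to\infty$. This proves Remark 4.

### B. Null Vectors of Two Correlated Gaussian Matrices

Limiting mean squared overlaps between singular vectors of a Gaussian matrix and its submatrices were studied by Attal and Allez (2025). We need finer information, about two null vectors.

Let $N_1,N_2$ be $(k+1)$-dimensional subspaces of a Euclidean space, with projectors $\Pi_1,\Pi_2$. Let $G$ have $k$ independent standard Gaussian rows. Let $v_b$ be a unit vector in $N_b\cap\ker G$, with an independent random sign. Let $L_b$ have two orthonormal columns in $N_b$, and define
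$$x_b=(\xi_b,\eta_b)^{\mathrm T}=L_b^{\mathrm T}v_b,\qquad W_b'=\xi_b/\eta_b,\qquad M=L_1^{\mathrm T}L_2,\qquad r=\frac{\mathrm{tr}(\Pi_1\Pi_2)}{k+1}.$$
Each $v_b$ is uniform on the unit sphere of $N_b$, so $W'_b$ is standard Cauchy. Write $\mathrm{per}\,M=M_{11}M_{22}+M_{12}M_{21}$.

**PROPOSITION 1:** *Fix $c_0>0$ and $r_0<1$. The following hold uniformly over configurations with $c_0n\le k\le n$ and $r\le r_0$.*

*(i) If $\phi_1,\phi_2$ are bounded by a fixed power of $n$, then, up to a negligible term,*
$$|\mathrm{Cov}\{\phi_1(W_1'),\phi_2(W_2')\}|\le Cn^{-0.4}\,\mathbf E|\phi_1(W'_1)|\,\mathbf E|\phi_2(W'_2)|.$$

*(ii) If $\mu_b=O(n^{-0.4})$ and $s_b=1+O(n^{-0.4})$, then*
$$\mathbf E\,h(\mu_1+s_1W_1')\,h(\mu_2+s_2W_2')=\mu_1\mu_2+\frac{\mathrm{per}\,M}{(1-r)k}+o(1/n).$$

*Proof.* Put $t=\langle v_1,v_2\rangle$ and $\delta=k^{-0.49}$.

**Step 1: the joint density.** The Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.2) applies to a $C^1$ Gaussian field between spaces of equal dimension, with nondegenerate marginals and almost surely no degenerate zero. It states that the intensity of zeros is the density of the field at $0$ times the conditional mean of its absolute Jacobian.

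Apply it in charts to $(v_1,v_2)\mapsto(Gv_1,Gv_2)$ on the part $|t|<1$ of the product of the two spheres. Almost surely $G$ has rank $k$ on each $N_b$ and is injective on $N_1\cap N_2$, whose dimension is at most $k$. So the zeros are the four sign choices of the null vectors, and they are nondegenerate.

The density of the field at $0$ is proportional to $(1-t^2)^{-k/2}$. Given that the field vanishes, $G$ has the law of $GQ$, where $Q$ projects onto $\{v_1,v_2\}^\perp$. The Jacobian is block diagonal, and its blocks are the restrictions of $G$ to $N_b\ominus v_b$. On $N_1\ominus v_1$, the map $Q$ removes the component along $(v_2-tv_1)/\sqrt{1-t^2}$. It therefore multiplies squared volume by $(1-|\Pi_1v_2|^2)/(1-t^2)$. The second block is symmetric.

Consequently, relative to the product of the uniform laws, $(v_1,v_2)$ has density
$$q(v_1,v_2)\propto(1-t^2)^{-k/2-1}\left\{(1-|\Pi_2v_1|^2)(1-|\Pi_1v_2|^2)\right\}^{1/2}H(\rho). \tag{9}$$
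Here $\rho=(\rho_1,\dots,\rho_k)$ lists the cosines of the principal angles between $QN_1$ and $QN_2$, and $H(\rho)=\mathbf E|\det A\,\det A'|$. The matrices $A,A'$ are $k\times k$ standard Gaussian. Their column pairs are independent, and the $l$th pair has correlation $\rho_l$.

**Step 2: $H$ is nearly constant.** We claim that, for fixed $c>0$,
$$|\partial_l\log H(\rho)|\le Ck^{-0.9}\quad\text{whenever }\rho\in[0,1]^k\text{ and }\textstyle\sum_l\rho_l\le(1-c)k. \tag{10}$$
By symmetry take $l=k$. Let $V,V'$ be the volumes spanned by the first $k-1$ columns of $A,A'$, and let $u,u'$ be unit normals to those columns. Then $H=\mathbf E\{VV'F(\rho_k\langle u,u'\rangle)\}$, where
$$F(x)=\tfrac2\pi\left(\sqrt{1-x^2}+x\arcsin x\right).$$
Since $F\ge2/\pi$ and $|F'(x)|\le|x|$,
$$|\partial_k\log H|\le\frac\pi2\,\frac{\mathbf E\{VV'\langle u,u'\rangle^2\}}{\mathbf EVV'}.$$
Hermite expansion gives $\mathbf EVV'\ge(\mathbf EV)^2$. Also $V$ is a product of independent variables $\chi_2,\dots,\chi_k$, and $\mathbf E\chi_i^4/(\mathbf E\chi_i)^4\le1+C/i$. Hence $\mathbf EV^4\le k^C(\mathbf EV)^4$. By Cauchy–Schwarz, the ratio above is at most
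$$k^{-0.9}+k^CP(\langle u,u'\rangle^2>k^{-0.9})^{1/2}.$$

It remains to show that this probability is negligible. Fix an integer $s\ge1$ and expand $u^{\otimes2s}$ in Hermite polynomials, with coefficients $c_\alpha$. Let $|\alpha_l|$ be the degree in column $l$. Then
$$\mathbf E\langle u,u'\rangle^{2s}=\sum_\alpha|c_\alpha|^2\prod_l\rho_l^{|\alpha_l|}\le\sum_\alpha|c_\alpha|^2\prod_{l:\,\alpha_l\ne0}\rho_l .$$
The right side is the same moment in a different coupling, where column $l$ of $A'$ equals that of $A$ with probability $\rho_l$ and is otherwise redrawn. Given the retained columns, $u$ and $u'$ are then independent and uniform in their orthogonal complement. That complement has dimension at least $ck/2$, except with exponentially small probability. So the moment is $O(k^{-s})$ for every $s$, and Markov's inequality proves (10).

The projector onto $QN_1$ is $\widetilde\Pi_1=\Pi_1+dd^{\mathrm T}-(\mathbf I-Q)$, where $d$ is the unit vector along $v_2-\Pi_1v_2$. The projector $\widetilde\Pi_2$ has the same form. The $\rho_l$ are the leading singular values of $\widetilde\Pi_1\widetilde\Pi_2$. By Mirsky's inequality, the $\ell_1$ distance between two ordered lists of singular values is at most the nuclear norm of the difference of the matrices. Since $\|\widetilde\Pi_b-\Pi_b\|_*\le3$, we get $\sum_l\rho_l\le(k+1)\sqrt r+6$. So (10) applies on a convex set containing all possible $\rho$. This has two consequences.

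- The total oscillation of $\log H$ in (9) is $O(k^{-0.9})$.
- Where $|\Pi_2v_1|$ and $|\Pi_1v_2|$ are bounded away from $1$, the $\widetilde\Pi_b$ are Lipschitz in nuclear norm. There $\log H$ is $Ck^{-0.9}$-Lipschitz in $(v_1,v_2)$.

**Step 3: the law of $t$.** Let $\mathcal E$ be the event that $|\Pi_2v_1|^2$ and $|\Pi_1v_2|^2$ are both within $\delta$ of $r$. Each condition involves one marginal only. By concentration, $\mathcal E^c$ is negligible under both the joint law and the product law. On $\mathcal E$, the density $q$ is a constant multiple of $(1-t^2)^{-k/2-1}\{1+o(1)\}$.

Under the product law, given $v_1$, we can write $t=|\Pi_2v_1|\,y/\sqrt k$, where $y$ has density $\{(2\pi)^{-1/2}+o(1)\}(1-y^2/k)^{k/2-1}$. On $\mathcal E$, the product $(1-t^2)^{-k/2-1}(1-y^2/k)^{k/2-1}$ is at most $Ce^{-cy^2}$, because
$$\frac{1-x}{1-\alpha x}\le1-(1-\alpha)x\qquad(0\le\alpha<1,\ 0\le x\le1).$$
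For bounded $y$ the product equals $e^{-(1-r)y^2/2}+o(1)$. The weight $(1-t^2)^{-k/2-1}$ is then bounded, so excluding $\mathcal E^c$ has no effect in the limit. Dominated convergence gives, under the joint law,
$$P(|t|>\delta)\text{ is negligible},\qquad \mathbf E\,kt^2=\frac r{1-r}+o(1). \tag{11}$$

**Step 4: expansion in four coordinates.** Write $v_b=L_bx_b+\sqrt{1-|x_b|^2}\,u_b$, where $u_b\in N_b$ is a unit vector orthogonal to the columns of $L_b$. Under the product law, $x_1,x_2,u_1,u_2$ are independent. Put $t_0=\langle u_1,u_2\rangle$. Call $(u_1,u_2)$ *typical* if $|t_0|\le2\delta$ and the quantities
$$|L_2^{\mathrm T}u_1|,\qquad|L_1^{\mathrm T}\Pi_2u_1|,\qquad\big||\Pi_2u_1|^2-r\big|,$$
together with their counterparts with the indices exchanged, are at most $\delta$. Let $\mathcal B=\{|x_1|\le\delta,|x_2|\le\delta\}$. On $\mathcal B$ the displayed conditions give $t-t_0=O(\delta^2)$. By concentration and (11), outside a negligible event the pair $(u_1,u_2)$ is typical and $\mathcal B$ holds.

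Fix a typical pair and work on $\mathcal B$. Put
$$\ell=x_1^{\mathrm T}Mx_2+x_1^{\mathrm T}L_1^{\mathrm T}u_2+x_2^{\mathrm T}L_2^{\mathrm T}u_1=O(\delta^2).$$
Then $t=t_0+\ell-t_0(|x_1|^2+|x_2|^2)/2+O(\delta^4)$, so
$$t^2-t_0^2=2t_0\ell+\ell^2-t_0^2(|x_1|^2+|x_2|^2)+O(\delta^5).$$
Compare (9) at $(v_1,v_2)$ and at $(u_1,u_2)$. The logarithm of each square-root factor changes by $O(\delta^2)$, and this change depends on only one of $x_1,x_2$. By Step 2, $\log H$ changes by $O(k^{-1.39})$. Moreover $kt_0\ell=O(k^{-0.47})$ and $k\ell^2=O(k^{-0.96})$. Exponentiating,
$$\frac{q(v_1,v_2)}{q(u_1,u_2)}=1+kt_0\ell+\frac k2(1+kt_0^2)\ell^2+b_1(x_1)+b_2(x_2)+O(k^{-1.39}), \tag{12}$$
where the functions $b_1,b_2$ are $O(k^{-0.96})$.

Thus, given a typical pair and $\mathcal B$, the density of $(x_1,x_2)$ relative to the product law conditioned on $\mathcal B$ is $1+O(k^{-0.47})$. This proves (i).

For (ii), note that $h(s_1\xi_1/\eta_1)h(s_2\xi_2/\eta_2)$ is odd in each of the four coordinates. So only the part of (12) that is odd in all four contributes. That part is
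$$k(1+kt_0^2)\,(\mathrm{per}\,M)\,\xi_1\eta_1\xi_2\eta_2+O(k^{-1.39}).$$
We have $\mathbf E|h(s_bW'_b)|=O(\log n)$ and
$$\mathbf E\{h(s_bW_b')\xi_b\eta_b\}=s_b\,\mathbf E\frac{\xi_b^2}{1+s_b^2W_b'^2/n^2}=\frac{1+o(1)}k .$$
Since $k|t^2-t_0^2|=o(1)$, (11) shows that the average of $1+kt_0^2$ is $1/(1-r)+o(1)$. This proves (ii) when $\mu_1=\mu_2=0$.

In general, $|h'(x)-1|\le3\min(1,x^2/n^2)$. Therefore $h(\mu_b+s_bW_b')=h(s_bW_b')+\mu_b+\phi_b(W_b')$, where $\phi_b$ is bounded and $\mathbf E|\phi_b(W'_b)|=O(n^{-1.4})$. By (i), the terms that involve $\phi_b$ contribute $o(1/n)$. Since $\mathbf Eh(s_bW_b')=0$, the only further term is $\mu_1\mu_2$. ∎

### C. Proofs of Theorems 1 and 2

Let $J=I_1\cap I_2$ and $k=|J|$. The event $|k-m^2/n|>n^{2/3}$ is negligible, and we condition on its complement whenever two splits are considered. Thus $k/n\to f^2$ and $f_n:=(k+1)/(m+1)\to f$.

The key observation is that *neither call of the selector sees the rows in $J$*. Let $\mathcal G$ be generated by $I_1,I_2,S^1,S^2$ and the rows outside $J$, including their padding coordinates. Define
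$$N_b=\{v\in E_b:\langle g_i,v\rangle=0\text{ for all }i\in I_b\setminus J\}.$$
This subspace is $\mathcal G$-measurable and has dimension $k+1$. Given $\mathcal G$, the rows in $J$ are still standard Gaussian. So $(v_1,v_2)$ is as in Appendix B.

Given $S^b$, the subspace $N_b$ is uniformly distributed in $E_b$. By concentration, outside a negligible event,
$$\langle u,\Pi_bu'\rangle=f_n\langle u,u'\rangle+O(n^{-0.4})\qquad\text{for }u,u'\in\{a_b,e_b\}. \tag{13}$$
We next show that, outside a negligible event,
$$r=\gamma+o(1),\qquad\text{where }\gamma:=\mathrm{tr}(P_{E_1}P_{E_2})/n\le f+o(1). \tag{14}$$
For a *fixed* pair of models, the corresponding subspaces are independent and uniform, because they are determined by disjoint sets of rows. The function $\mathrm{tr}(\Pi_1\Pi_2)$ is $2\sqrt n$-Lipschitz in the rotation that generates either subspace. Applying concentration to one subspace and then to the other gives
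$$P\left\{|\mathrm{tr}(\Pi_1\Pi_2)-f_n^2\,\mathrm{tr}(P_{E_1}P_{E_2})|>\epsilon n\right\}\le4e^{-c\epsilon^2n^2}.$$
There are at most $(p+1)^{2m}=e^{o(n^2)}$ pairs of models. A union bound with $\epsilon\to0$ slowly therefore covers whichever pair is selected. Since $f_n^2/(k+1)\sim1/n$, this proves (14).

Let $e_b'=\Pi_be_b/|\Pi_be_b|$, and write $\Pi_ba_b=|\Pi_be_b|(\mu_be_b'+s_ba_b')$ with $s_b>0$ and $a_b'$ a unit vector orthogonal to $e_b'$. Taking $L_b=(a_b',e_b')$, we obtain
$$W_b=\mu_b+s_bW_b',\qquad\mu_b=\langle a_b,\Pi_be_b\rangle/|\Pi_be_b|^2 .$$
By (13), $\mu_b$ and $s_b-1$ are $O(n^{-0.4})$ outside a negligible event.

Given $S^b$ and the splits, $Z=|\Pi_be_b|^2$ is Beta$\{(k+1)/2,(m-k)/2\}$. The vector $\Pi_be_b-Ze_b$ has length $\sqrt{Z(1-Z)}$ and an independent uniform direction in $E_b\ominus e_b$. Hence
$$\mathbf E(\mu_b^2\mid k)=\frac{m-k}{m(k-1)}=\frac{1-f+o(1)}{f^2n},\qquad \mathbf E\mu_b^4=O(n^{-2}). \tag{15}$$

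**Proof of Theorem 1.** By (6) and Lemma 1, $\mathbf ET_1T_2=\mathbf E\{\tau_1\tau_2h(W_1)h(W_2)\}$. Apply Proposition 1(ii) given $\mathcal G$. Negligible events can be ignored, by (15) and $|h|\le n$. We obtain
$$n\,\mathbf ET_1T_2=\mathbf E\left[\tau_1\tau_2\left\{n\mu_1\mu_2+\frac{\mathrm{per}\,M}{f^2(1-\gamma)}\right\}\right]+o(\bar\tau^2). \tag{16}$$
The operator norm of $M$ is at most $1$, so $|\mathrm{per}\,M|\le\|M\|_F^2/2\le1$. By (14), (15) and Cauchy–Schwarz, the right side of (16) is at most $\{\kappa_f+o(1)\}\bar\tau^2$. Now (8) and Chebyshev's inequality give (3).

For the last assertion, replace $S^b$ by $S_0\cup\{j\}$ whenever $S_0\not\subset S^b$. This defines another selector, which also has $\nu_b\ge1$ for large $n$. It gives the same estimator with probability tending to one. For it, $\bar\beta_j=\beta^0_j$ and $\tau_b^2\le\sigma^2(\boldsymbol\Sigma^{-1})_{jj}$. ∎

**Proof of Theorem 2.** Let $W$ be standard Cauchy. The density of $\mu+sW$ is $1+O(|\mu|+|s-1|)$ times that of $W$. So Proposition 1(i) gives, for polynomially bounded $\phi_1,\phi_2$, outside a negligible event and up to a negligible term,
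$$\left|\mathbf E\{\phi_1(W_1)\phi_2(W_2)\mid\mathcal G\}-\mathbf E\phi_1(W)\,\mathbf E\phi_2(W)\right|\le Cn^{-0.4}\,\mathbf E|\phi_1(W)|\,\mathbf E|\phi_2(W)|. \tag{17}$$
This bound holds for any values of $\nu_1,\nu_2\ge0$.

Here $\widehat\beta_j-\bar\beta_j=B^{-1}\sum_b\tau_bW_b$. Write this as $F_1+F_2$, where $F_1$ contains the terms with $|W_b|\le B$. The function $w1\{|w|\le B\}$ has Cauchy mean $0$, absolute mean $O(\log n)$, and second moment at most $2B/\pi$. By (17), $\mathbf EF_1^2\le\tau_+^2$ for large $n$.

Fix $x\ge1$, put $d=\tau_-/(2\tau_+)$, and define
$$A_b=\{|W_b|>Bx\},\qquad A_b'=\Big\{\sum_{b'\ne b}\min(|W_{b'}|/B,x)\,1\{|W_{b'}|>B\}\ge dx\Big\}.$$
The events $A_b\setminus A_b'$ are disjoint, and $|F_2|\ge\tau_-x/2$ on each of them. Also $P(A_b)\ge1/(2Bx)$, and each summand in $A_b'$ has mean at most $(1+\log x)/B$. By Markov's inequality and (17), up to a negligible term,
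$$P(A_b\cap A_b')\le2P(A_b)\,\frac{1+\log x}{dx}.$$
For large $x$ this is at most $P(A_b)/4$. Summing over $b$ and applying Chebyshev's inequality to $F_1$,
$$P\left(|F_1+F_2|\ge\frac{\tau_-x}4\right)\ge\frac3{8x}-\frac{16\tau_+^2}{\tau_-^2x^2}-o(1).$$
This proves the theorem. ∎

### D. Proofs of Theorems 3 and 4

Replace $S^b$ by $K$ whenever $K\not\subset S^b$. By (A3), with probability tending to one this changes nothing. It preserves (A4) and, for large $n$, the bound $\nu_b\ge1$. Now $\sigma_{S^b}=\sigma$ and $e_b=e_K=:e$. Put $a=a_K$, $\mathcal Z=\mathcal V_K\ominus a$, and $\mathcal U_S=\mathcal V_S\ominus\mathcal V_K$. Then
$$E_b=\mathrm{span}(a,e)\oplus\mathcal Z\oplus\mathcal U_{S^b}\oplus(\text{padding of split }b). \tag{18}$$

Let $R_b$ be the array of unpadded rows in $I_b\setminus J$. Let $\mathcal C$ consist of $I_1,I_2$ and the rows outside $I_1\cup I_2$. Given $\mathcal C$, the arrays $R_1,R_2$ are i.i.d., and
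$$S^1=S(R_2),\qquad S^2=S(R_1)$$
for the same randomized rule $S(\cdot)$. Each model is thus chosen using rows on which the other is fitted. Lemma 3 below controls this dependence. Put $O(S,S')=\mathrm{tr}(P_{\mathcal U_S}P_{\mathcal U_{S'}})$.

**LEMMA 2:** *Let $R,\widetilde R$ be standard Gaussian arrays with entrywise correlation $0$ or $1/2$, and let the two calls of $S(\cdot)$ be randomized independently. Then $\mathbf E\,O\{S(R),S(\widetilde R)\}=o(n)$.*

*Proof.* For $l\notin K$ let $\widetilde{\mathsf x}_l=\mathsf x_l-P_{\mathcal V_K}\mathsf x_l$. The Gram matrix $\widetilde{\boldsymbol\Sigma}$ of these vectors is a Schur complement of $\boldsymbol\Sigma$, so its eigenvalues lie in $[c_{\min},c_{\max}]$. Hence
$$c_{\min}P_{\mathcal U_S}\preceq\sum_{l\in S\setminus K}\widetilde{\mathsf x}_l\widetilde{\mathsf x}_l^{\mathrm T}\preceq c_{\max}P_{\mathcal U_S}. \tag{19}$$
Let $\pi_l=P\{l\in S(R)\mid\mathcal C\}$. With all sums over $l\notin K$, we have $\sum\pi_l\le m$, and (A4) gives $\mathbf E\sum\pi_l^2=o(n)$. By (19) and hypercontractivity, the conditional mean of $O$ is at most
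$$c_{\min}^{-2}\sum_{l,l'}\widetilde{\boldsymbol\Sigma}_{ll'}^2(\pi_l\pi_{l'})^{2/3}\le C\sum_l\pi_l^{4/3}\le Cm^{2/3}\Big(\sum_l\pi_l^2\Big)^{1/3}.$$
Take expectations and apply Jensen's inequality. ∎

Express the rows in $I_b\setminus J$ in an orthonormal basis of $E_b$ that begins with $a$, $e$ and a fixed basis of $\mathcal Z$. This gives an $(m-k)\times(m+1)$ standard Gaussian matrix $G_b$. Call its last $m-|K|$ columns *extra*.

**LEMMA 3:** *Let $\varphi$ be a Gaussian Sobolev function of such a matrix, with values in a Euclidean space, that is invariant under orthogonal changes of basis among the extra columns. Suppose that, uniformly in $k$, $|\mathbf E\varphi|=o(1)$, $\mathbf E|\nabla\varphi|^2\le C$, and $\mathbf E|\nabla_l\varphi|^2\le C/n$ for the gradient in each extra column $l$. Then $\mathbf E\langle\varphi(G_1),\varphi(G_2)\rangle\to0$.*

*Proof.* We use the principle, due to Kahn et al. (1988), that rare events have little weight at low degrees.

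Work given $\mathcal C$. Let $\psi_S(R)$ be the value of $\varphi$ for model $S$ and rows $R$, averaged over the padding. Put $\Delta_S=\psi_S-\psi_K$. Every $\psi_S$ has mean $\mathbf E\varphi$, so every $\Delta_S$ has mean zero. Conditioning on $R_1$ and $S^2$ shows that $\psi_K(R_1)$ is orthogonal to $\Delta_{S^2}(R_2)$. The same holds with the indices exchanged. Therefore
$$\mathbf E\langle\varphi(G_1),\varphi(G_2)\rangle=|\mathbf E\varphi|^2+\langle\mathcal K,\mathcal K^*\rangle_{L^2}.$$
Here $\mathcal K(R,R')$ is $\Delta_{S(R')}(R)$ averaged over the randomization of the selector, and $\mathcal K^*(R,R')=\mathcal K(R',R)$.

Let $\Gamma_L$ project onto Hermite degree at most $L$ in the first argument. The function $\Delta_S$ arises from $\varphi$ by deleting Hermite terms, including the constant one. The gradient bound thus gives $\|\mathcal K\|^2\le C$ and $\|\mathcal K-\Gamma_L\mathcal K\|^2\le C/L$. It follows that
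$$|\langle\mathcal K,\mathcal K^*\rangle|\le CL^{-1/2}+C\|\Gamma_L\mathcal K^*\|. \tag{20}$$
Correlation $1/2$ multiplies the component of degree $d$ by $2^{-d}$. So, for $R,\widetilde R$ with that correlation,
$$\|\Gamma_L\mathcal K^*\|^2\le2^L\,\mathbf E\langle\Delta_{S(R)},\Delta_{S(\widetilde R)}\rangle_{L^2}.$$

For fixed $S,S'$, pad $\mathcal U_S$ and $\mathcal U_{S'}$ independently and use principal vectors as bases. Their cosines satisfy $\sum\rho_l^2=O(S,S')$. Let $\varphi_\alpha$ be the Hermite coefficients of $\varphi$. Summing over those $\alpha$ that involve some extra column,
$$\langle\Delta_S,\Delta_{S'}\rangle_{L^2}=\sum_\alpha|\varphi_\alpha|^2\prod_{l\text{ extra}}\rho_l^{|\alpha_l|}\le\sum_l\rho_l\,\mathbf E|\nabla_l\varphi|^2\le C\sqrt{O(S,S')/n}.$$
By Lemma 2, the mean over $\mathcal C$ of the last term in (20) tends to zero for each fixed $L$. Let $L\to\infty$. ∎

**Proof of Theorem 3.** We evaluate (16) and then compare $\bar T$ with the oracle.

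*The direction of interest.* The vector $w_S-w_K$ lies in $\mathcal V_S$. Its inner product with $\mathsf x_l$ is $0$ for $l\in K$, and $-\langle w_K,\mathsf x_l\rangle$ for $l\in S\setminus K$. By (A2) and (A4),
$$\mathbf E|w_{S^b}-w_K|^2\le c_{\min}^{-1}\sum_{l\notin K}P(l\in S^b)\langle w_K,\mathsf x_l\rangle^2\to0 .$$
All the norms $|w_S|$ are bounded above and away from zero. So $\tau_b-\tau_K$ and $a_b-a$ tend to zero in $L^2$.

Given $S^b$, rotation invariance gives
$$\mathbf E\langle w,\Pi_bu\rangle^4\le3|w|^4/m^2\qquad\text{for orthogonal }w,u\in E_b\text{ with }|u|=1. \tag{21}$$
Also $|\Pi_be|^{-2}\to1/f$ in $L^4$. Since $\tau_b\mu_b=-\sigma\langle w_{S^b},\Pi_be\rangle/|\Pi_be|^2$, we obtain
$$\big\|\tau_b\mu_b-\tau_K\langle a,\Pi_be\rangle/f\big\|_2=o(n^{-1/2}). \tag{22}$$
By (13), the entries of $M$ are $\langle\Pi_1u,\Pi_2u'\rangle/f+o_p(1)$, for $u,u'\in\{a,e\}$.

*Gradient bounds.* In coordinates, $\Pi=\mathbf I-G^+G$, where $G$ stands for $G_b$ and $G^+$ is its pseudoinverse. This map is bounded, and it is smooth outside a set of codimension $k+2$. Its differential is
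$$d\Pi=-G^+(dG)\Pi-\{G^+(dG)\Pi\}^{\mathrm T}.$$
For unit vectors $u,u'$, the mean of the inverse Wishart distribution gives
$$\mathbf E|\nabla\langle u,\Pi u'\rangle|^2\le\frac{4\,\mathbf E\,\mathrm{tr}(GG^{\mathrm T})^{-1}}{m+1}=\frac{4(m-k)}{k(m+1)}=O(1/n).$$
Thus $\sqrt n\langle a,\Pi e\rangle$, $\Pi a$ and $\Pi e$ have bounded mean squared gradients. By symmetry, the $m-1$ columns other than those of $a$ and $e$ contribute equally, so each contributes $O(1/n)$.

*The first term in (16).* The function $\sqrt n\langle a,\Pi e\rangle$ has mean zero. Lemma 3 and (22) give $n\,\mathbf E\tau_1\tau_2\mu_1\mu_2\to0$.

*The matrix $M$.* Decompose $\langle\Pi_1u,\Pi_2u'\rangle$ according to (18). The two padding spaces are orthogonal and contribute nothing. By (13), $\mathrm{span}(a,e)$ contributes $f^2\langle u,u'\rangle+o_p(1)$.

For $\mathcal Z$, apply Lemma 3 to $\varphi=\sum_{u\in\{a,e\}}(P_{\mathcal Z}\Pi u)(P_{\mathcal Z}\Pi u)^{\mathrm T}$. It satisfies the gradient bounds because $|\Pi u|\le1$. Its mean is $cP_{\mathcal Z}$ with $0\le c\le2/m$, so $|\mathbf E\varphi|^2\le4/m$. Hence
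$$\sum_{u,u'}\mathbf E\langle P_{\mathcal Z}\Pi_1u,P_{\mathcal Z}\Pi_2u'\rangle^2=\mathbf E\langle\varphi(G_1),\varphi(G_2)\rangle\to0 .$$

Write $P_b=P_{\mathcal U_{S^b}}$. The remaining contribution is at most $|P_2P_1\Pi_1u|$ in absolute value. Put $d_l=|P_1\widetilde{\mathsf x}_l|^2$ and $\langle P_1\widetilde{\mathsf x}_l,\Pi_1u\rangle^2=d_lY_l$, with $Y_l=0$ if $d_l=0$. By (21), $\mathbf E(Y_l^2\mid S^1)\le3/m^2$. By (19), $\sum_{l\notin K}d_l\le Cm$ and $\sum_{l\in S^2\setminus K}d_l\le C\,O(S^1,S^2)$. Now (19), Cauchy–Schwarz and Lemma 2 give
$$\mathbf E|P_2P_1\Pi_1u|^2\le C\,\mathbf E\sum_{l\in S^2\setminus K}d_lY_l\le C\Big(\mathbf E\sum_{l\in S^2\setminus K}d_l\Big)^{1/2}\Big(\mathbf E\sum_{l\notin K}d_lY_l^2\Big)^{1/2}\to0 .$$
Therefore $M\to f\mathbf I$ in probability.

Finally, $n\gamma=|K|+1+O(S^1,S^2)=|K|+o_p(n)$. Bounded convergence in (16) yields
$$\mathbf ET_1T_2=\frac{\tau_K^2}{n-|K|}+o(1/n). \tag{23}$$

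*Comparison with the oracle.* The error $T^\circ=\widehat\beta_j^K-\beta_j^0$ is distributed as $\tau_Kt_d/\sqrt d$, with $d=n-|K|+1$. So $\mathbf E(T^\circ)^2=\tau_K^2/(n-|K|-1)$ and $\|T^\circ\|_8=O(n^{-1/2})$.

Write $\widetilde\beta_j^1-\beta_j^0=u^{\mathrm T}\boldsymbol\varepsilon$ and $T^\circ=u_K^{\mathrm T}\boldsymbol\varepsilon$. The vector $u$ is supported on $I_1$ and is determined by $\boldsymbol X$, $I_1$ and $S^1$. The vector $u_K$ lies in the column space of $\boldsymbol X_K$, and $\boldsymbol X_K^{\mathrm T}u=\boldsymbol X_K^{\mathrm T}u_K$. Hence $u^{\mathrm T}u_K=|u_K|^2$. Conditioning on $\boldsymbol X$, $I_1$, $S^1$ and the errors outside $I_1$ gives
$$\mathbf E(\widetilde\beta_j^1-\beta^0_j)T^\circ=\mathbf E(T^\circ)^2.$$
By (7) and Hölder's inequality, $\mathbf E\bar TT^\circ=\mathbf E(T^\circ)^2+O(n^{-5/4})$. With (8) and (23), this gives $\mathbf E(\bar T-T^\circ)^2=o(1/n)$. Both claims in (4) follow. ∎

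**Proof of Theorem 4.** We have
$$\sum_l\widehat\pi_l^{\,2}-|K|=B^{-2}\sum_{b,b'}|(S^b\cap S^{b'})\setminus K|.$$
This is nonnegative, with mean at most $m/B+o(n)$. It remains to show that $\widehat\tau/\tau_K\to1$ in probability.

Put $D=\widehat\beta_j-\beta_j^0=o_p(1)$, so that $\log\widehat\tau=B^{-1}\sum_b\log|\tau_bz_b-D|$. Removing $D$ changes the $b$th term by at most $\log(1+|D|/\omega_b)\le(|D|/\omega_b)^{1/2}$. By Lemma 1, $\mathbf E\omega_b^{-1/2}\le C$ whenever $\nu_b\ge1$. So the average changes by $o_p(1)$.

Next, $B^{-1}\sum_b\log\tau_b-\log\tau_K\to0$ in $L^1$. Finally, the Poisson formula gives $\log|z_b|=\mathbf E(\log|W_b|\mid\mathcal D)$. For standard Cauchy $W$, the variable $\log|W|$ is symmetric and has exponential tails. Truncating it at $\pm n$ and applying (17) shows that $B^{-1}\sum_b\log|W_b|\to0$ in $L^2$. By Jensen's inequality, the same holds for $B^{-1}\sum_b\log|z_b|$. ∎

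### E. Proof of Theorem 5

Here $\boldsymbol X$, $\boldsymbol Y$ and $\boldsymbol\varepsilon$ refer to a selection sample, of size $n'=n-m$. For a design with a density, the LASSO solution is almost surely unique and has at most $n'$ nonzero entries (Tibshirani, 2013). Hence $|S^b|\le n'+1\le m-1$.

We first show that there is $c_2>0$ such that, with $L=c_2\sqrt{\log p}$ and with probability at least $1-e^{-cn}$,
$$|\boldsymbol X_{-l}^{\mathrm T}u|_\infty\ge L|u|\qquad\text{for all }l\text{ and all }u\in\mathbb R^{n'}. \tag{24}$$
Fix $l$ and a unit vector $u$. The covariance of $\boldsymbol X_{-l}^{\mathrm T}u$ dominates $c_{\min}\mathbf I$. By Anderson's inequality, for small $c_2$ and large $n$,
$$P(|\boldsymbol X_{-l}^{\mathrm T}u|_\infty\le L+1)\le P\{|N(0,c_{\min})|\le L+1\}^{p-1}\le\exp(-n^{1+c_1/2}).$$
All columns have norm at most $C\sqrt n$, except with probability $e^{-cn}$. A net of mesh $1/(C\sqrt n)$ on the sphere has $e^{O(n\log n)}$ points. A union bound over the net and over $l$ proves (24).

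*Part (a).* Fix $l\notin K$. Let $\widehat\varepsilon_b$ be the residual of the LASSO fitted without column $l$ on the selection sample of split $b$. It is almost surely nonzero. The optimality conditions give $|\boldsymbol X_{-l}^{\mathrm T}\widehat\varepsilon_b|_\infty\le\lambda_n$. They also show that $l\in S^b$ if and only if $|X_l^{\mathrm T}\widehat\varepsilon_b|>\lambda_n$.

Write $X_l=\boldsymbol X_{-l}\alpha+\boldsymbol\Omega_{ll}^{-1/2}\zeta$. Here $|\alpha|_1\le\theta$ by (A5), and $\zeta$ is standard Gaussian and independent of the response and the other columns. On the event (24), $l\in S^b$ forces
$$|\zeta^{\mathrm T}\widehat\varepsilon_b|/|\widehat\varepsilon_b|\ge(1-\theta)L/\sqrt{c_{\max}} .$$
Let $\pi_{lb}$ be the probability that $l\in S^b$, given the splits, the response and all other columns. Then $\pi_{lb}\le\epsilon_n$ for a deterministic $\epsilon_n\to0$, except with probability $e^{-cn}$. This proves the second half of (A4).

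Extend the residuals by zero to $\mathbb R^n$. By rotation invariance, $\widehat\varepsilon_1/|\widehat\varepsilon_1|$ is uniform on the unit sphere of the coordinates outside $I_1$. The vector $\widehat\varepsilon_2$ vanishes on a fraction of those coordinates that concentrates at $f$. So the absolute cosine between the two residuals is at most a constant $\rho_0<1$, except with probability $e^{-cn}$.

Put $c_3=(1-\rho_0)/(1+\rho_0)$. Outside the exceptional events, hypercontractivity bounds the conditional probability of $l\in S^1\cap S^2$ by
$$(\pi_{l1}\pi_{l2})^{1/(1+\rho_0)}\le\epsilon_n^{c_3}(\pi_{l1}+\pi_{l2})/2 .$$
Since $\sum_l\mathbf E\pi_{lb}\le n$, we get $\mathbf E|(S^1\cap S^2)\setminus K|\le\epsilon_n^{c_3}n+Cpe^{-cn}=o(n)$.

*Part (b).* We adapt the quotient-property argument of Wojtaszczyk (2010). Work on the event that (24) holds and $|\boldsymbol\varepsilon|\le C\sqrt n$. By linear programming duality, there is a vector $z$ with $\boldsymbol Xz=\boldsymbol\varepsilon$ and $|z|_1\le|\boldsymbol\varepsilon|/L$.

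Let $\beta^0+u$ be the LASSO solution. Comparing its objective with that of $\beta^0+z$ gives $|\beta^0+u|_1\le|\beta^0|_1+|z|_1$. Hence
$$|u|_1\le2\sqrt{|S_0|}\,|u|+C\sqrt{n/\log p}.$$
By (24) and the optimality conditions, the residual has norm at most $\lambda_n/L$. So $|\boldsymbol Xu|\le C\sqrt n$.

Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn'}$, every vector $u$ satisfies
$$\frac{|\boldsymbol Xu|}{\sqrt{n'}}\ge\frac14|\boldsymbol\Sigma^{1/2}u|-9\Big(\max_l\boldsymbol\Sigma_{ll}\,\frac{\log p}{n'}\Big)^{1/2}|u|_1 .$$
Since $|S_0|\log p=o(n)$, these bounds give $|u|\le b_0$ for a constant $b_0$. Every coefficient larger than $b_0$ in absolute value is therefore selected, except with probability $Ce^{-cn}$. This proves (A3) for polynomially bounded $B$. ∎
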